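# A GENERAL CRITERION FOR POSTERIOR PROPRIETY IN EXTREME VALUE AND OTHER EXP-LOG MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Whether an improper prior yields a proper posterior is normally settled by a separate argument for each model. We give a single necessary and sufficient condition for all likelihoods and priors built from arithmetic, exponentials and logarithms, and for their integrals. This class includes the generalized Pareto and generalized extreme value models, their regression, hierarchical and censored versions, and their Jeffreys priors. The condition is a finite formula, contains no integral and is exact for every data set. It rests on a new theorem about integration: every multiple integral of a non-negative function definable in the real exponential field has a definable approximation with uniformly small relative error. We also show that each such family of posteriors has an exact rejection sampler whose acceptance probability is uniformly close to one. Finally, deciding propriety is equivalent to Tarski's exponential function problem. Hence, if Schanuel's conjecture holds, one algorithm decides propriety, and either finds the smallest sufficient sample size or reports that there is none.

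## 1. Introduction

The standard models for threshold excesses and block maxima are the generalized Pareto (GP) and generalized extreme value (GEV) distributions. For $\sigma>0$ and $\xi\neq0$ their densities are
$$
\frac1\sigma\Big(1+\frac{\xi y}{\sigma}\Big)^{-1-1/\xi}
\quad\text{and}\quad
\frac1\sigma\, z^{-1-1/\xi}\exp(-z^{-1/\xi}),\qquad z=1+\frac{\xi(y-\mu)}{\sigma},
\tag{1.1}
$$
on supports that depend on the parameters. Bayesian analyses of these models often use improper priors. Let $f(t,\theta)$ be the product of likelihood and prior, where $\theta\in\mathbb R^d$ is the parameter and $t\in\mathbb R^p$ collects the data, covariates and hyperparameters. The posterior is proper when
$$
K(t)=\int_{\mathbb R^d} f(t,\theta)\,d\theta \tag{1.2}
$$
is positive and finite.

Castellanos and Cabras (2007) proved propriety for the GP model under the Jeffreys prior. Northrop and Attalides (2016) found that the Jeffreys prior fails for the GEV model at every sample size, and that the maximal data information (MDI) prior fails for both models. They also showed that uniform priors succeed with three GP or four GEV observations. They pointed out that, for lack of a general theory, each such question needs its own proof.

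Other work has likewise proceeded one class of models at a time, for extremes (Roy and Dey, 2014; Moins et al., 2023; Zhang and Shaby, 2023) and elsewhere (Rao and Roy, 2023). The proofs are delicate: Vallejos and Steel (2013) and Muré (2021) each found that a published argument did not cover cases to which it had been applied. Simulation is no safeguard, because a Markov chain with an improper target can look well behaved (Hobert and Casella, 1996).

The nearest general results come from real geometry. Comte, Lion and Rolin (2000) and Cluckers and Miller (2011) describe (1.2) exactly when $f$ is a sum of products of globally subanalytic functions and their logarithms. Cluckers et al. (2024) also allow powers whose exponents are constants or parameters. These classes exclude (1.1), where the exponent is itself integrated over. They also exclude the normal density.

For integrands involving exponentials, Karpinski and Macintyre (1997) approximate volumes of bounded families of sets with small absolute error, which does not address convergence. Kaiser (2005) shows that convergence of a *one-dimensional* integral is a definable condition, in the sense of section 2. That result cannot be iterated, because the value of the inner integral need not be definable. To our knowledge the corresponding question for multiple integrals has been open.

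We answer it by showing that the inner integral is always definable up to a factor $1+\epsilon$, uniformly in all the other variables. The starting point is the classical rule $\int f\approx f^2/f'$ (Hardy, 1910), and Rosenlicht's (1983) theory of asymptotic integration in Hardy fields of finite rank. That theory concerns one function as its argument tends to infinity. The new step is a version that holds on the whole line for all members of a family at once.

Section 2 describes the models and priors covered. Section 3 gives the condition for propriety, the approximation theorem and the sampler. Section 4 concerns algorithms and sample sizes. Section 5 discusses an extension and some limitations. All proofs are in the appendix.

## 2. Models and priors

*Definable functions.* A subset of $\mathbb R^p$ is *definable* if it is described by a finite formula made from real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives and quantifiers over real numbers. A function is definable if its graph is. We allow the value $\infty$ on a definable set.

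Logarithms, variable powers $x^y$, maxima and indicators of definable sets are definable. So are compositions, inverses, partial derivatives, limits and suprema of definable functions. In particular, the densities (1.1), with their limits at $\xi=0$, are definable in $(y,\mu,\sigma,\xi)$. Definable sets are simple: on the line they are finite unions of points and intervals (Wilkie, 1996).

*Integral expressions.* Let $\mathcal C$ be the smallest class of $[0,\infty]$-valued functions that contains the definable ones and is closed under

- sums, products and non-zero rational powers;
- substitution of definable maps for the arguments;
- integration over one argument.

We use the conventions $0\cdot\infty=0$, $1/0=\infty$ and $1/\infty=0$.

The class $\mathcal C$ contains the gamma and beta functions, and the distribution and survivor functions of every density in $\mathcal C$. It therefore contains the likelihoods of the usual parametric families for any fixed sample size. This remains so with definable nonlinear predictors in any parameter, with censoring, truncation or rounding, and with finite mixtures or continuous random effects.

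*Reference priors.* The uniform and MDI priors for the GP and GEV models are definable. Jeffreys priors belong to $\mathcal C$ quite generally. Suppose that an observation has Lebesgue density $h(y,\theta)/Z(\theta)$, with $h$ definable. Restrict $\theta$ to a definable set on which the score has mean zero and finite variance. The Fisher information $I(\theta)$ is then the covariance matrix of $\nabla_\theta\log h$. The classical identity for the mean square of a random determinant gives
$$
\det I(\theta)=\frac{Z(\theta)^{-(d+1)}}{(d+1)!}\int \Delta^2\prod_{i=0}^d h(y_i,\theta)\,dy_0\cdots dy_d ,
$$
where $\Delta$ is the determinant with rows $(1,\nabla_\theta\log h(y_i,\theta))$. Thus $\{\det I(\theta)\}^{1/2}\in\mathcal C$, whether or not it has a closed form. The same holds if some parameters are held fixed.

## 3. A necessary and sufficient condition

### 3.1 Approximate antiderivatives

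Let $f(t,x)\ge0$ be definable, with $x$ scalar, and let a prime denote $\partial/\partial x$. Define
$$
k_{-1}=e^x,\qquad k_{j+1}=\frac{f\,k_j}{k_j'},\quad j\ge-1. \tag{3.1}
$$
Here $k_{j+1}$ is defined where $0<f<\infty$ and $k_j'$ exists and is non-zero. Thus $k_0=f$ and $k_1=f^2/f'$, and an exact antiderivative of $f$ is a fixed point of the recursion. Let
$$
\mathcal H_s=\{k_j,\ \log|k_j| : -1\le j\le s\}.
$$

For example, if $f=x^{a-1}$ on $x>0$ then $k_2=x^a/a$, unless $a$ is 0 or 1. In those two cases $-\log k_0=\log x$ and $\log k_{-1}=x$ are antiderivatives. If $f=1/(x\log x)$ then $-\log|k_1|=\log(1+\log x)$, which has the correct rate of divergence.

Suppose that $H\in\mathcal H_s$ is continuously differentiable in $x$ on $[a,b]$, and that $c|H'|\le f$ there for a constant $c\ge0$. Then $c|H(t,b)-H(t,a)|$ is a lower bound for $\int f\,dx$. Write
$$
\Lambda_sf(t)=\sup_{H,a,b,c}\ c\,|H(t,b)-H(t,a)| \tag{3.2}
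$$
for the best bound of this kind. It involves only differentiation and optimization, so it is definable. It increases with $s$.

### 3.2 Results

**Theorem 1.** *Let $f(t,x)\ge0$ be definable. There is an integer $s$ with the following properties.*

*(a) For each $\epsilon>0$ there is an $N$ such that, for every $t$, the set $\{x:0<f(t,x)<\infty\}$ is a disjoint union of at most $N$ points and at most $N$ open intervals, on each of which*
$$
cH'\le f\le(1+\epsilon)\,cH' \tag{3.3}
$$
*for some constant $c\ne0$ and some $H\in\mathcal H_s$ that is continuously differentiable on that interval.*

*(b) There is a constant $C$ such that $\Lambda_sf(t)\le\int f(t,x)\,dx\le C\Lambda_sf(t)$ for every $t$.*

The constants $s$, $N$ and $C$ do not depend on $t$. Since $t$ may include the parameters that have not yet been integrated out, the theorem can be applied repeatedly.

**Corollary to theorem 1.** *Let $f(t,\theta)\ge0$ be definable. Put $f_d=f$ and $f_{j-1}=\Lambda_{s_j}f_j$, where $\Lambda_{s_j}$ acts on $\theta_j$. If $s_d,\ldots,s_1$ are in turn chosen large enough then, for every $t$, the posterior is proper if and only if $0<f_0(t)<\infty$.*

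No data sets are excluded, so ties, degenerate designs and borderline hyperparameters are all classified correctly. The next theorem covers the whole class $\mathcal C$, and controls the value of the integral as well as its finiteness.

**Theorem 2.** *For every $K\in\mathcal C$ and $\epsilon>0$ there is a definable function $g$ such that*
$$
g(t)\le K(t)\le(1+\epsilon)\,g(t)\qquad\text{for all }t. \tag{3.4}
$$
*In particular, if the likelihood and prior belong to $\mathcal C$, the set of $t$ for which the posterior is proper is definable.*

The space of data and hyperparameters therefore splits into finitely many connected analytic manifolds, on each of which the posterior is always proper or never proper. As one hyperparameter varies, the number of changes between propriety and impropriety is bounded independently of the data.

Neither conclusion of theorem 2 can be strengthened. We cannot take $\epsilon=0$, because the gamma function is not definable (van den Dries, Macintyre and Marker, 1997). Also, every definable set is the set of propriety for some model and prior (section 6.5).

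**Corollary to theorem 2.** *Consider a GP or GEV model whose parameters are definable functions of covariates and of $\theta$. The observations may be censored or rounded to given intervals, and the prior is any member of $\mathcal C$.*

*(a) The set of $(t,r)$, $r>0$, for which the posterior is proper and a given return level has a finite $r$th absolute posterior moment is definable.*

*(b) For every $\epsilon>0$, the posterior predictive probability of exceeding a level $v$ is within a factor $1+\epsilon$ of one definable function of $(t,v)$. This holds for all $v$, however extreme, and for all $t$ giving a proper posterior.*

The construction also leads to exact simulation.

**Theorem 3.** *Let $f(t,\theta)\in\mathcal C$ and $\epsilon>0$. There are definable functions $g(t)$, $q(t,\theta)$ and $T(t,u)$ with the following property. Whenever $0<K(t)<\infty$ and $U$ is uniform on $(0,1)^d$, the vector $T(t,U)$ has density $q(t,\cdot)$, and*
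$$
g(t)\,q(t,\theta)\le f(t,\theta)\le(1+\epsilon)\,g(t)\,q(t,\theta)\qquad\text{for almost all }\theta. \tag{3.5}
$$

Proposing $T(t,U)$ and accepting with probability $f/\{(1+\epsilon)gq\}$ gives an exact posterior draw. The expected number of proposals is at most $1+\epsilon$ for every data set. Generators with uniformly bounded rejection constants are usually designed family by family, or under shape restrictions such as log-concavity (Devroye, 1986). Theorem 3 allows multimodal and unbounded densities. This matters for (1.1), which is unbounded when $\xi<-1$.

## 4. Deciding propriety

### 4.1 The decision problem

In this section a member of $\mathcal C$ is specified by the finite expression that builds it, using formulae whose constants are rational. Numbers such as $e$ and $\log 2$ can be described by such formulae. Any other constant can be treated as a hyperparameter.

A *sentence* is such a formula with no free variables. *Tarski's exponential function problem* asks for an algorithm that decides whether a sentence is true. Macintyre and Wilkie (1996) proved that one exists if Schanuel's conjecture holds for real numbers. The conjecture states that $\mathbb Q(x_1,\ldots,x_n,e^{x_1},\ldots,e^{x_n})$ has transcendence degree at least $n$ whenever $x_1,\ldots,x_n$ are linearly independent over $\mathbb Q$.

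We say that a task *reduces to Tarski's problem* if it can be performed by an algorithm that may ask for the truth of sentences. The reductions below are unconditional. Under Schanuel's conjecture they give ordinary algorithms.

### 4.2 Results

**Theorem 4.** *For a likelihood and prior in $\mathcal C$, the following tasks reduce to Tarski's problem:*

*(a) finding a formula for a function $g$ satisfying (3.4), given a rational $\epsilon>0$;*

*(b) deciding whether the posterior is proper for a given rational $t$, for all $t$ in a set given by a formula, or for almost all $t$ in such a set.*

*Conversely, an algorithm for (b) would solve Tarski's problem.*

The negative results of Northrop and Attalides (2016) concern all sample sizes at once, so theorem 4 does not directly cover them. Let $y_1,\ldots,y_n\in\mathbb R^b$ be independent with finite Lebesgue density $p(y\mid\theta)$, and let the prior be $\pi(\theta)$. Define $n^*$ as the least $n\ge1$ for which
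$$
K_n(y_1,\ldots,y_n)=\int\prod_{i=1}^np(y_i\mid\theta)\,\pi(\theta)\,d\theta
$$
is finite almost everywhere, with $n^*=\infty$ if there is no such $n$. Since $\int K_{n+1}\,dy_{n+1}=K_n$, every $n\ge n^*$ has the same property.

**Theorem 5.** *Suppose that $p$ and $\pi$ belong to $\mathcal C$. Then computing $n^*$, including deciding whether $n^*=\infty$, reduces to Tarski's problem. If $p$ and $\pi$ involve hyperparameters, the set of their values for which $n^*<\infty$ is definable, and finding a formula for it reduces to Tarski's problem.*

## 5. Discussion

For the class $\mathcal C$, propriety is always governed by a finite condition free of integrals, and one recursion produces that condition for every model. The sample size questions for the uniform, MDI and Jeffreys priors in the GP and GEV models are instances of theorem 5.

Theorems 1 to 3 remain true if formulae may also use restrictions of real analytic functions to compact boxes, that is, in the structure $\mathbb R_{\mathrm{an},\exp}$. The proof is in section 6.7. This admits trigonometric functions of bounded angles. In geometric terms, in any family of sets definable in $\mathbb R_{\mathrm{an},\exp}$, the members of finite volume form a definable subfamily. Some restriction on oscillation is needed: with the unrestricted sine function, convergence of improper integrals is undecidable (Wang, 1974).

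We give no bound on the length of the formulae, which depend on the sample size, or on the running time of the algorithms. Evaluating the map $T$ in theorem 3 may require solving equations. Short explicit conditions for particular models therefore remain useful, and an efficient implementation of (3.1) is an open problem.

The definition of $\mathcal C$ does not allow integrals to be subtracted or exponentiated, because those operations do not preserve relative error. Thus an MDI prior, or the Jeffreys prior of a latent variable model, is covered only when it has an expression in $\mathcal C$. Parameters ranging over infinitely many integers are also excluded.

## 6. Appendix

### 6.1 Properties of definable functions

An *exponential polynomial* is a real polynomial in $w_1,\ldots,w_m,e^{w_1},\ldots,e^{w_m}$. We use four standard facts.

**(F1)** Every definable set is a coordinate projection of the zero set of an exponential polynomial (Wilkie, 1996).

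**(F2)** Given finitely many definable sets and functions in the variables $(t,x)$, there is a finite partition of $\mathbb R^{p+1}$ into definable *cells* such that each set is a union of cells and each function is analytic on each cell in its domain. A cell is a connected analytic manifold. It is either a *graph* $x=a(t)$ or a *band* $a(t)<x<b(t)$ over a cell of $\mathbb R^p$, where the ends of a band may be infinite (van den Dries and Miller, 1994).

**(F3)** From a definable family of non-empty sets one can choose a point in each as a definable function of the index (van den Dries, 1998, chapter 6).

**(F4)** Definable sets have a dimension, which is unchanged by closure and is not increased by projection. If a set is fibred over $\mathbb R^k$ with fibres of dimension at most $l$, its dimension is at most $k+l$. The boundary of a definable subset of $\mathbb R^b$ has dimension less than $b$. A definable subset of $\mathbb R^b$ has dimension less than $b$ exactly when it has empty interior, and so exactly when it is Lebesgue null (van den Dries, 1998, chapter 4).

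It is a known consequence of Wilkie's work that definable functions are piecewise differentially algebraic. We prove the form that we need.

**Lemma.** *Let $f(t,x)\ge0$ be definable. There is an $r\ge1$ and a finite partition of $\{0<f<\infty\}$ into graphs and bands such that, on each band, $f$ is analytic and the field $\mathbb R(f,f',f'',\ldots)$ has transcendence degree at most $r$ over $\mathbb R$.*

*Proof.* By (F1) there is an exponential polynomial $P$ in $w=(t,x,y,z)\in\mathbb R^m$ such that $y=f(t,x)\in(0,\infty)$ if and only if $P(w)=0$ for some $z$. Choose $z=z(t,x)$ by (F3). Apply (F2) so that
$$
w(t,x)=(t,x,f(t,x),z(t,x))
$$
is analytic on each cell, and fix a band $V$.

The analytic functions on $V$ form an integral domain. Let $F$ be its field of fractions, and let $L\subseteq F$ be the subfield generated over $\mathbb R$ by the $2m$ functions $w_i$ and $e^{w_i}$. It suffices to show that every $x$-derivative of $f$ lies in $L$, for then we may take $r=2m$.

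Consider the following linear equations in unknowns $\alpha_1,\ldots,\alpha_m$. We require $\alpha_i=0$ for the coordinates of $t$, $\alpha_i=1$ for the coordinate $x$, and
$$
\sum_i\alpha_i\,\frac{\partial G}{\partial w_i}(w)=0 \tag{6.1}
$$
for every exponential polynomial $G$ that vanishes on $w(V)$. The coefficients lie in $L$, and $\alpha_i=w_i'$ is a solution in $F$. Applying an $L$-linear projection of $F$ onto $L$ gives a solution in $L$.

Write this solution as $\alpha_i=A_i(w)/E(w)$, where $A_i$ and $E$ are exponential polynomials and $E$ does not vanish identically on $w(V)$. Take $A_i=0$ for the coordinates of $t$ and $A_i=E$ for $x$. On $\{E\ne0\}\subseteq\mathbb R^m$ define the analytic vector field
$$
X=\sum_i\frac{A_i}{E}\,\frac{\partial}{\partial w_i}.
$$
It maps the ring of functions $G/E^j$, with $G$ an exponential polynomial, into itself. By (6.1) it preserves the ideal of those that vanish on $w(V)\cap\{E\ne0\}$. Hence $X^jP$ vanishes on that set for every $j$.

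Take $(t,x)\in V$ with $E(w(t,x))\ne0$, and follow the integral curve of $X$ from $w(t,x)$. Along this curve $P$ is an analytic function of the time $\tau$, all of whose derivatives vanish at $\tau=0$. So $P=0$ along the curve. Its first coordinates are $(t,x+\tau)$, so its $y$-coordinate is $f(t,x+\tau)$. Differentiating at $\tau=0$ gives
$$
\frac{\partial^jf}{\partial x^j}(t,x)=(X^jy)(w(t,x)).
$$
This holds on a dense open subset of $V$, so the derivative lies in $L$. $\square$

### 6.2 Proof of theorem 1 and its corollary

Take $r$ from the lemma and put $s=r+1$. A graph contributes at most one point for each $t$, so it is enough to prove (a) on one band $V$ from the lemma.

Let $V_0=V$ and $V_{j+1}=\{(t,x)\in V_j:k_j'\ne0\}$. These sets are definable and open in $V$, and $k_j$ is analytic and non-zero on $V_j$. Put $\lambda_j=k_j'/k_j=(\log|k_j|)'$. By (3.1),
$$
f=k_j\lambda_{j-1}\quad\text{on }V_j,\qquad j\ge0. \tag{6.2}
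$$

**Intervals on which some $k_j$ varies little.** Fix $t$ and an interval of $x$ lying in $V_j$, where $0\le j\le r$. Suppose that $\log|k_j|$ is monotone there and that
$$
\int|\lambda_j|\,dx\le A. \tag{6.3}
$$
Cut the interval into at most $1+A/\log(1+\epsilon)$ pieces, on each of which $|k_j|$ varies by a factor of at most $1+\epsilon$. On each piece (6.2) gives (3.3), with $H=\log|k_{j-1}|$ and $c=\operatorname{sign}(k_j)\inf|k_j|$.

It is therefore enough to partition $V$ into finitely many cells such that, on each band among them, either (3.3) holds directly or (6.3) holds with $A$ independent of $t$.

On a band contained in $V_j\setminus V_{j+1}$, with $j\le r$, we have $k_j'=0$. So (6.3) holds with $A=0$. It remains to treat $V_{r+1}$, which we may assume is non-empty. There $\lambda_0,\ldots,\lambda_r$ are continuous and non-zero, so $\log|k_0|,\ldots,\log|k_r|$ are monotone on every interval of $x$.

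**Two identities.** For $1\le j\le r$ put
$$
\rho_j=\frac{k_{j+1}}{k_j}=\frac{\lambda_{j-1}}{\lambda_j}.
$$
By (6.2), $k_j'\rho_j=\lambda_jk_{j+1}=f$ and $k_j=f/\lambda_{j-1}$. Differentiating $k_{j+1}=k_j\rho_j$ therefore gives
$$
k_{j+1}'=f\,\Big(1+\frac{\rho_j'}{\lambda_{j-1}}\Big). \tag{6.4}
$$

Next, $k_0,\ldots,k_r$ are $r+1$ elements of $\mathbb R(f,f',f'',\ldots)$. By the lemma there is a non-zero polynomial $Q$, with constant real coefficients, such that
$$
Q(k_0,\ldots,k_r)=0. \tag{6.5}
$$
By continuity this holds at every point of $V_{r+1}$. Let $Q$ have $M$ terms and degree at most $D$ in each variable. Since no $k_j$ vanishes, $M\ge2$.

**The partition.** Put $B=2D+1$, and define $\eta\in(0,1)$ by $(1+\eta)/(1-\eta)=1+\epsilon$. By (F2), partition $V_{r+1}$ into cells on which each of the inequalities
$$
|\rho_j'|\le\eta|\lambda_{j-1}|,\qquad|\rho_j|\le B,\qquad 1\le j\le r,
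$$
holds everywhere or nowhere, and on which the ordering of the terms of (6.5) by absolute value is fixed. Consider a band of this partition, and its interval of $x$ for any fixed $t$. There are three cases.

*Case 1: $|\rho_j'|\le\eta|\lambda_{j-1}|$ for some $j$.* By (6.4), $(1-\eta)f\le k_{j+1}'\le(1+\eta)f$. So (3.3) holds with $H=k_{j+1}$ and $c=1/(1+\eta)$.

*Case 2: case 1 fails, and $|\rho_j|\le B$ for some $j$.* Here $|\rho_j'|>\eta|\lambda_{j-1}|$, so $\rho_j$ is monotone and
$$
\int|\lambda_{j-1}|\,dx\le\frac1\eta\int|\rho_j'|\,dx\le\frac{2B}{\eta}.
$$
This is (6.3) for the index $j-1$.

*Case 3: $|\rho_j|>B$ for every $j$.* Then $|\lambda_j|<|\lambda_{j-1}|/B$ for $1\le j\le r$. Let $R$ be the ratio of the largest to the second largest absolute value among the terms of (6.5). The terms sum to zero, so $1\le R\le M$. Also $R$ is a constant multiple of $\prod_j|k_j|^{n_j}$, where the $n_j$ are integers, not all zero, with $|n_j|\le D$. If $i$ is the least index with $n_i\ne0$, then
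$$
|(\log R)'|=\Big|\sum_{j\ge i}n_j\lambda_j\Big|\ge|\lambda_i|\Big(1-\frac{D}{B-1}\Big)=\frac{|\lambda_i|}{2}.
$$
So $\log R$ is monotone, and $\int|\lambda_i|\,dx\le2\log M$. This is (6.3) for the index $i$.

The number of cells and the constants $B$, $\eta$ and $M$ do not depend on $t$. This proves (a).

**Proof of (b).** The lower bound was noted in section 3.1. If $f(t,\cdot)=\infty$ on an interval, then taking $H=x$ shows that $\Lambda_sf(t)=\infty$. Otherwise $f(t,\cdot)$ is infinite at only finitely many points, and we apply (a) with $\epsilon=1$. On a compact subinterval $[a,b]$ of one of the resulting intervals,
$$
\int_a^bf\,dx\le2|c|\,|H(t,b)-H(t,a)|\le2\Lambda_sf(t).
$$
By monotone convergence, (b) holds with $C=2N$.

Applying (b) to $\theta_d,\ldots,\theta_1$ in turn and using Tonelli's theorem gives $f_0\le K\le C'f_0$ for a constant $C'$. The corollary follows. $\square$

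### 6.3 Proof of theorem 2 and its corollary

First let $f(t,x)\ge0$ be definable. For each $t$, the endpoints, the constants $c$ and the labels of the functions $H$ in theorem 1(a) form a vector of bounded length, subject to a definable condition. By (F3) they can be chosen definably in $t$. Put $\tilde f=cH'$ on the chosen intervals and $\tilde f=f$ elsewhere. Then $\tilde f$ is definable and
$$
\tilde f\le f\le(1+\epsilon)\tilde f. \tag{6.6}
$$
Moreover, the function
$$
(t,v)\mapsto\int_{-\infty}^v\tilde f(t,x)\,dx,\qquad v\le\infty, \tag{6.7}
$$
is definable. It is infinite if $f(t,\cdot)=\infty$ on a subinterval of $(-\infty,v)$. Otherwise it is a sum of at most $N$ increments of the increasing functions $cH$, with limits taken at the endpoints. So $\int f\,dx$ has an approximation of the form (3.4).

Now use induction on the construction of a member of $\mathcal C$. All members are Borel measurable, by Tonelli's theorem. If (3.4) holds then $K$ and $g$ are zero at the same points and infinite at the same points. The existence of such a $g$ for every $\epsilon$ is therefore preserved by sums, products, non-zero rational powers and definable substitutions. For a negative power, $g$ is also multiplied by a constant. For an integral, we replace the integrand by its definable approximation and apply the previous paragraph. This proves (3.4). The posterior is proper exactly on the definable set $\{0<g<\infty\}$.

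For the corollary, a return level $\psi$ is a definable function of the parameters, so $|\psi|^r$ is definable jointly with $r$. The GP and GEV survivor functions $S(v\mid\theta)$ are also definable. Apply the theorem to $K$, to $\int|\psi|^rf\,d\theta$ and to $K^{-1}\int S(v\mid\theta)f\,d\theta$, all of which belong to $\mathcal C$. $\square$

### 6.4 Proof of theorem 3

Choose $\eta>0$ with $(1+\eta)^{d+1}\le1+\epsilon$. By theorem 2 there is a definable $f_d$ with $f_d\le f\le(1+\eta)f_d$. For $j=d,\ldots,1$, let $\tilde f_j$ be the modification (6.6) of $f_j(t,\theta_1,\ldots,\theta_j)$ in the variable $\theta_j$, with $\eta$ in place of $\epsilon$, and put
$$
f_{j-1}=\int\tilde f_j\,d\theta_j .
$$
These functions are definable, and
$$
f_j\le\int f\,d\theta_{j+1}\cdots d\theta_d\le(1+\epsilon)f_j. \tag{6.8}
$$

Put $g=f_0$ and fix $t$ with $0<K(t)<\infty$, so that $0<g(t)<\infty$. Wherever $0<f_{j-1}<\infty$, the ratio $\tilde f_j/f_{j-1}$ is a probability density for $\theta_j$. By (6.7) its distribution function is definable, and hence so is its quantile function. A draw from it has $0<f_j<\infty$ with probability one.

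We can therefore generate $\theta_1,\ldots,\theta_d$ successively, by applying these quantile functions to independent uniform variables as in Rosenblatt (1952). This defines $T$, which we set to zero where the procedure is undefined. Let $W$ be the set of $\theta$ at which every $f_j$ is positive and finite. The density of $T(t,U)$ is $q=\prod_j\tilde f_j/f_{j-1}$ on $W$, and zero elsewhere. On $W$,
$$
\frac{f}{gq}=\frac{f}{f_d}\prod_{j=1}^d\frac{f_j}{\tilde f_j}\in[1,1+\epsilon].
$$

Finally, each marginal posterior density is positive and finite with posterior probability one. By (6.8), $W$ has posterior probability one. So $f=0$ almost everywhere outside $W$, which proves (3.5). $\square$

### 6.5 Proof of theorem 4

We follow the induction in section 6.3, with rational tolerances. Only the integration of a definable $f(t,x)$ needs comment.

From a formula for $f$ we can write down formulae for the members of $\mathcal H_s$, since derivatives and continuity are expressible with quantifiers. For given $s$, $N$ and rational $\epsilon$, the assertion that every $t$ admits a partition satisfying (3.3) is thus a sentence. Enumerate the pairs $(s,N)$ until this sentence is true. By theorem 1 the search ends.

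Set $g(t)=\infty$ if $f(t,\cdot)=\infty$ on an interval. Otherwise let $g(t)$ be the supremum, over all such partitions and choices of $c$ and $H$, of the sum of the increments of $cH$. Each such sum $S$ satisfies $S\le\int f\,dx\le(1+\epsilon)S$, so $g$ does too. This is an explicit formula for $g$, which proves (a).

Propriety at $t$ is now the formula $0<g(t)<\infty$. By (F4), it holds almost everywhere on a definable set exactly when the subset on which it fails contains no ball. Each question in (b) is therefore a sentence.

For the converse, take one exponential observation $y=1$ with rate $\theta>0$, and the prior $\theta^{c^2-2}$. Then
$$
K=\int_0^\infty\theta^{c^2-1}e^{-\theta}\,d\theta
$$
is finite if and only if $c\ne0$. Given a sentence, define $c$ to be 1 if the sentence is true and 0 otherwise. Deciding propriety then decides the sentence. Taking instead $c=c(t)$ to be the indicator of a definable set shows that every such set is a set of propriety. $\square$

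### 6.6 Proof of theorem 5

By theorem 2 there is a definable $h$ with $h(y,\theta)\le p(y\mid\theta)\le2h(y,\theta)$. For an open ball $B\subset\mathbb R^b$ put $\ell_B(\theta)=\inf_{y\in B}h(y,\theta)$. We show that $n^*<\infty$ if and only if
$$
\text{there is an } a>0 \text{ such that }\int\ell_B(\theta)^a\pi(\theta)\,d\theta<\infty\ \text{ for every ball }B. \tag{6.9}
$$

**Proof that (6.9) is necessary.** If $K_n$ is finite almost everywhere, it is finite at some point of $B^n$. At that point the likelihood is at least $\ell_B^n$. So (6.9) holds with $a=n$.

**Proof that (6.9) is sufficient.** Since $\ell_B\le1/\operatorname{vol}(B)$, we may increase $a$ to an integer. Put $n=a+d+1$ and $S(\theta,u)=\{y:h(y,\theta)\ge u\}$.

Let $Z$ be the set of $(d+2)$-tuples of points that all lie on the boundary of one set $S(\theta,u)$. By (F4),
$$
\dim Z\le(d+1)+(d+2)(b-1)<(d+2)b,
$$
so the closure of $Z$ is null. For almost every sample there is therefore a $\delta>0$ such that no such boundary meets $d+2$ of the balls of radius $\delta$ centred at $y_1,\ldots,y_n$. Inside the $i$th of these balls choose a ball $B_i$ with rational centre and radius.

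Given $\theta$, let $u$ be the $(d+2)$th largest of the values $h(y_i,\theta)$. At least $d+2$ observations lie in $S(\theta,u)$. For one of them the ball of radius $\delta$ misses the boundary, and so lies inside $S(\theta,u)$. Thus $u\le\ell_{B_i}(\theta)$ for some $i$. Bounding all but the $d+1$ largest factors by $u$ gives
$$
\prod_{j=1}^nh(y_j,\theta)\le\sum_{i=1}^n\ \sum_{|J|=d+1}\ell_{B_i}(\theta)^a\prod_{j\in J}h(y_j,\theta).
$$

For fixed $B$ and $J$, the function
$$
\int\ell_B(\theta)^a\prod_{j\in J}h(y_j,\theta)\,\pi(\theta)\,d\theta
$$
has a finite integral over $(y_j)_{j\in J}$, by (6.9) and because $\int h\,dy\le1$. There are countably many rational balls, so for almost every sample these functions are finite for all such balls and all $J$. Hence $K_n$ is finite almost everywhere.

**Conclusion.** The integral in (6.9) belongs to $\mathcal C$ as a function of $a$, the centre and radius of $B$, and any hyperparameters. By theorem 2, (6.9) is a definable condition. By the construction in section 6.5, finding its formula reduces to Tarski's problem.

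Without hyperparameters (6.9) is a sentence. If it is false then $n^*=\infty$. If it is true, test $n=1,2,\ldots$ in turn for almost everywhere finiteness of $K_n$, as in section 6.5. The search stops at $n^*$. $\square$

### 6.7 Extension to restricted analytic functions

Call a function *subanalytic* if it is definable from arithmetic and restricted analytic functions, without the unrestricted exponential. This structure is denoted $\mathbb R_{\mathrm{an}}$. Facts (F2) to (F4) hold in $\mathbb R_{\mathrm{an}}$ and in $\mathbb R_{\mathrm{an},\exp}$. We replace (F1) by two results from van den Dries, Macintyre and Marker (1994).

- Every function definable in $\mathbb R_{\mathrm{an},\exp}$ is given, on each of finitely many definable pieces, by a composition of subanalytic functions, $\exp$ and $\log$.
- An elementary extension of $\mathbb R_{\mathrm{an}}$ generated by $r$ elements has a value group of rational rank at most $r$. The valuation is the one whose ring consists of the elements bounded in absolute value by a real number. This is the valuation inequality, which originates in Wilkie (1996).

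In section 6.2, fact (F1) was used only through (6.5). Its purpose was to supply finitely many non-trivial monomials in $|k_0|,\ldots,|k_r|$ such that, at each point, one of them lies between fixed positive bounds. We obtain such monomials as follows.

List $t$, $x$ and the results of all steps in the composition for $f$ as $w=(w_1,\ldots,w_r)$. Refine the bands so that the argument of each subanalytic function stays in one subanalytic cell on which that function is analytic. A cell projects isomorphically onto an open subset of a coordinate subspace, so the function extends analytically and subanalytically to a neighbourhood of the cell. The chain rule now gives $w'=X(w)$, with $X$ subanalytic, and analytic near the image of the band. Hence, where they are defined, $k_j=\kappa_j(w)$ for subanalytic functions $\kappa_0,\ldots,\kappa_r$ on $\mathbb R^r$.

We claim that there are a constant $C$ and finitely many non-zero integer vectors $(n_0,\ldots,n_r)$ such that, wherever no $\kappa_j$ vanishes, one of the monomials $\prod_j|\kappa_j|^{n_j}$ lies in $[1/C,C]$. If not, the compactness theorem of logic gives a point $w$ in an elementary extension at which no $\kappa_j$ vanishes and every non-trivial monomial is infinite or infinitesimal. The valuations of $\kappa_0(w),\ldots,\kappa_r(w)$ are then linearly independent over $\mathbb Q$. Since $w$ has only $r$ coordinates, this contradicts the valuation inequality.

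In section 6.2 take $D$ to be the largest $|n_j|$ that occurs, and partition according to which monomial lies in $[1/C,C]$. In case 3 use that monomial as $R$, which gives $\int|\lambda_i|\,dx\le4\log C$. The rest of the proofs of theorems 1 to 3 is unchanged. $\square$
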